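# A Golden-Ratio Barrier for Exact Tensor Trains of Gaussian Moments with Generic Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract—** Orthonormal polynomial bases for Gaussian-mixture parameters are built from Gaussian moments. Cui and Zhang evaluate a moment of order $k$ by factoring the covariance as $\Sigma=AA^T$ and writing the integrand as a functional tensor train of rank $2^k$. We determine the exponential rate to which this rank can be reduced by lossless compression and by the choice of $A$. Our lower bounds concern exact representations, square-free moments (products of $k$ distinct parameters), and generic covariances (those with algebraically independent entries, hence almost all). They hold for every real factor $A$, with any number of columns. If the factor is chosen for a single moment, the smallest possible rank is $\varphi^{k+o(k)}$, where $\varphi=1.618\ldots$ is the golden ratio. If one factor serves all square-free moments of order $k$ in $d$ parameters, the smallest worst-case rank is $\min_{1\le x\le\varphi}x^{d-k}(1+1/x)^k$ up to a factor $e^{o(k)}$, and it is exactly $2^k$ when $d\ge4k$. Cholesky factorization attains these rates. The proof combines a count of independent row sets, a dimension bound for subspaces that are pinned down by sparse vectors, and Brouwer's fixed-point theorem.

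## I. Introduction

Correlated random parameters are a basic difficulty for stochastic spectral methods, because products of univariate orthogonal polynomials are then no longer orthogonal. Cui and Zhang [1] address it by modeling process variations with a Gaussian mixture and orthonormalizing the monomials through their moment matrix. This requires the moments of each Gaussian component up to twice the polynomial order.

Their moment computation has two steps. Firstly, the parameters are written as $\xi=A\eta+\mu$, where $A$ is the Cholesky factor of the covariance and $\eta$ is a standard normal vector. Secondly, a monomial in $\xi$ is written as a functional tensor train in $\eta$ [2], [3], so that its expectation becomes a product of matrices. These matrices have size $2^k$ for a moment of order $k$.

This size might be reduced in two ways. The train can be compressed without error, and the factor $A$ can be changed. The second option offers much freedom: one may rotate the latent variables, add more of them, or choose a new factor for every moment. Optimized coordinates do reduce tensor ranks in other settings [4], [5]. Moreover, a monomial in $\xi$ has rank one in the coordinates $\xi$ themselves, so any obstruction must come from the single constraint $AA^T=\Sigma$. We are not aware of an earlier lower bound that covers all such factors.

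**Contributions.** This paper finds the optimal exponential rate for exact tensor trains of square-free moments with a generic covariance. In this setting we prove the following.

- We compute the compressed ranks of the Cholesky factor exactly. For the product of all $d$ parameters they are at most $\varphi^d$, whereas the symmetric square root needs at least $2^d/(d+1)$.
- We show that no factor improves the worst-case rank of Cholesky at order $k$ by more than $\exp(O(k^{5/6}\log 4k))$, uniformly in $d\ge k$. In particular, the best rank for a single moment of order $k$ is $\varphi^{k+o(k)}$. This is our main result.
- We show that the rank $2^k$ in [1] cannot be reduced at all if $d\ge4k$ and one factor is shared by all moments of order $k$.

## II. Preliminary

### A. Moments via Functional Tensor Trains

Let $\xi\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^d$, with $\Sigma$ positive definite. A *factor* of $\Sigma$ is a real $d\times D$ matrix $A$ with $AA^T=\Sigma$, where $D\ge d$ is arbitrary. Write $[d]=\{1,\ldots,d\}$. For $T\subseteq[d]$ and $\eta\sim\mathcal N(0,I_D)$,
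$$\mathbb E\prod_{j\in T}\xi_j=\mathbb E f_T(\eta),\qquad f_T(\eta)=\prod_{j\in T}(A\eta+\mu)_j .$$
We call this a *square-free* moment of order $|T|$. For a Gaussian mixture, our results apply to each component separately.

A functional tensor train of $f$ is an identity
$$f(\eta)=G_1(\eta_1)G_2(\eta_2)\cdots G_D(\eta_D),$$
where $G_i$ has size $r_{i-1}\times r_i$ and $r_0=r_D=1$. It gives $\mathbb Ef=\mathbb EG_1\cdots\mathbb EG_D$.

For a *cut* $i\in\{0,\ldots,D\}$, let $\operatorname{rk}_i(f)$ be the least number of terms in a representation
$$f(\eta)=\sum_l g_l(\eta_1,\ldots,\eta_i)\,h_l(\eta_{i+1},\ldots,\eta_D).$$
Every train has $r_i\ge\operatorname{rk}_i(f)$. For a polynomial, equality can be attained at all cuts simultaneously, by applying [2, Theorem 2.1] to its coefficient tensor. We therefore define
$$\operatorname{rk}(f)=\max_i\operatorname{rk}_i(f),\qquad R_k(A)=\max_{|T|=k}\operatorname{rk}(f_T).$$
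The mean $\mu$ is arbitrary throughout and is omitted from the notation. Logarithms are natural, and $\varphi=(1+\sqrt5)/2$.

### B. Existing Rank Bounds

Each affine function has a train of rank two [3]. Taking Kronecker products of these trains gives $R_k(A)\le2^k$ [1]. The same construction and bound appear in the simulation of linear optical circuits [6], [7].

In algebraic complexity, tensor trains are called read-once oblivious algebraic branching programs, and their description by ranks goes back to Nisan [8]. Exponential lower bounds are known for particular products of linear forms in every *ordering* of fixed variables [9], [10]. These are the closest lower bounds to ours. They do not cover rotations of the variables, which can be chosen to make many minors of $A$ vanish.

Wagner showed that the subproducts of a list of linear forms span a space whose dimension is the number of independent sublists [11], [12, Corollary 3.1]. The upper bound in Theorem 1 is a consequence of this fact, although we include a short direct proof.

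Finally, a zero-mean square-free moment of order $k$ is a hafnian, that is, a weighted count of perfect matchings. Koivisto [13] counts perfect matchings in time $\varphi^k\operatorname{poly}(k)$ by dynamic programming, and Björklund [14] evaluates hafnians in $2^{k/2}\operatorname{poly}(k)$ operations. The golden ratio has thus occurred before as an upper bound for a different method.

### C. Background: Generic Covariances and Cuts

We call $\Sigma$ *generic* if its entries $\Sigma_{jl}$, $j\le l$, are algebraically independent over $\mathbb Q$. Lebesgue-almost every covariance is generic. Some assumption of this kind is necessary, since a diagonal covariance permits rank one.

A generic $\Sigma$ has no vanishing minor. Indeed, any two index sets of equal size are exchanged by an involution, whose permutation matrix is symmetric. Each minor is therefore a nonzero polynomial in the entries.

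At cut $i$, write $A=[A_{\le i},A_{>i}]$. A set $S\subseteq[d]$ is *left independent* if the corresponding rows of $A_{\le i}$ are linearly independent. *Right independence* refers to $A_{>i}$. For a subspace $Z\subseteq\mathbb R^d$, put
$$u_i(Z)=\dim(A_{\le i}^TZ),\qquad v_i(Z)=\dim(A_{>i}^TZ).$$
Then $u_0=v_D=0$ and $u_D=v_0=\dim$. Also $u_i\le u_{i+1}\le u_i+1$ and $v_{i+1}\le v_i$.

Let $\Sigma[Z,Z']$ denote the bilinear form $z^T\Sigma z'$ on $Z\times Z'$. Since $\Sigma=A_{\le i}A_{\le i}^T+A_{>i}A_{>i}^T$, we have
$$\operatorname{rank}\Sigma[Z,Z']\le u_i(Z)+v_i(Z').\tag{1}$$
We write $V_S$ for the space of vectors supported in $S$.

## III. Ranks of the Cholesky Factor

### A. A Counting Bound

A *split* of $I\subseteq[d]$ at cut $i$ is a set $S\subseteq I$ such that $S$ is left independent and $I\setminus S$ is right independent. Let $N_i(I)$ be the number of splits.

**Lemma 1 (Splits force rank).** For every factor, every cut $i$ and all $I\subseteq T\subseteq[d]$,
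$$\operatorname{rk}_i(f_T)\ge N_i(I).$$

*Proof:* See Appendix A.

The proof uses only the zero set of $f_T$. All lower bounds in this paper therefore remain valid if the integrand is multiplied by a nowhere vanishing weight.

### B. Exact Ranks

For $1\le k\le d$, define
$$B(d,k)=\min_{1\le x\le\varphi}x^{d-k}(1+1/x)^k .\tag{2}$$
With $\theta=(5+\sqrt5)/10=0.7236\ldots$, differentiation gives
$$B(d,k)=\begin{cases}2^k,&k\le2d/3,\\[3pt] \dfrac{k^k}{(d-k)^{d-k}(2k-d)^{2k-d}},&2d/3\le k\le\theta d,\\[8pt] \varphi^d,&k\ge\theta d.\end{cases}$$

**Theorem 1 (Cholesky ranks).** Let $A$ be the lower triangular Cholesky factor of any positive definite $\Sigma$. For $1\le k\le d$,
$$R_k(A)\le\max_{0\le i\le d}\ \sum_{j=0}^{i}\binom{\min(k,d-i)}{j}\le B(d,k).\tag{3}$$
If $\Sigma$ is generic, the first inequality is an equality.

*Proof:* See Appendix B.

*Remark.* The choice of factor has an exponential effect. If $\Sigma$ is generic, so is its symmetric square root, because the entries of $\Sigma$ are polynomials in those of $\Sigma^{1/2}$. All minors of $\Sigma^{1/2}$ are then nonzero, and Lemma 1 gives
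$$R_d(\Sigma^{1/2})\ge\binom d{\lfloor d/2\rfloor}\ge\frac{2^d}{d+1}.\tag{4}$$

## IV. Lower Bounds for Every Factor

### A. One Factor for All Moments

The method of [1] uses one factor for each mixture component, which allows the trains of lower-order monomials to be reused. Our main theorem shows that (2) is the correct rate in this setting.

**Theorem 2 (Optimal exponential rate).** Let $d\ge2$ and let $\Sigma$ be generic. For every factor $A$ and every $1\le k\le d$,
$$R_k(A)\ge B(d,k)\exp\!\left(-4d^{5/6}\log d\right).$$

*Proof:* The tools are stated in Section V, and the proof is completed in Appendix G.

When the order is small compared with the dimension, a simpler argument gives an exact answer.

**Theorem 3 (No saving at low order).** Let $\Sigma$ be generic and $d\ge4k$. Then $R_k(A)=2^k$ for every factor $A$.

*Proof:* See Appendix H.

Apply Theorem 3 when $d\ge4k$ and Theorem 2 otherwise. For generic $\Sigma$ and $d\ge2$, this gives
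$$B(d,k)\,e^{-13k^{5/6}\log(4k)}\le\min_AR_k(A)\le B(d,k),$$
and the Cholesky factor satisfies the upper bound. The gap is subexponential in $k$, uniformly in $d$.

### B. One Factor for Each Moment

One can give up the reuse of trains and adapt the factor to the monomial. The exact exponential gain from doing so is as follows.

**Corollary 1 (Golden-ratio barrier).** Let $\alpha\in\mathbb N^d$ have total order $k\ge2$.

(i) Every positive definite $\Sigma$ has a factor with $\operatorname{rk}((A\eta+\mu)^\alpha)\le\varphi^k$.

(ii) If $\Sigma$ is generic and $\alpha\in\{0,1\}^d$, then every factor satisfies
$$\operatorname{rk}((A\eta+\mu)^\alpha)\ge\varphi^k\exp\!\left(-4k^{5/6}\log k\right).$$

*Proof:* See Appendix I.

Thus the best exact tensor train has the growth rate of Koivisto's algorithm [13], and no choice of factor reaches the rate $2^{k/2}$ of [14]. The corollary limits representations of the integrand. It does not limit other ways of computing its expectation.

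*Remark.* The lower bounds also cover covariances with rational entries. Fix $\mu$ and $D$. The set of matrices $A$ with $R_k(A)\le R$ is closed, and the map $A\mapsto AA^T$ is proper. Hence the covariances that violate one of our bounds form a relatively closed null set, and the bounds hold on an open dense set.

## V. The Lower Bound: Why Does the Golden Ratio Appear?

By Lemma 1, it suffices to find one cut and one set with many splits. We assign each row at random to the left, to the right, or to neither side. The assignment should have high entropy, and the two selected sets should be nearly independent.

The main difficulty is that rank inequalities for sets of rows do not control random subsets. If the rows of $A_{\le i}$ come in parallel pairs, every set of rows may have rank at least half its size, and yet a random subset of any fixed density has linearly many dependencies. We therefore apply (1) to a class of subspaces larger than the coordinate subspaces.

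### A. Pinned Subspaces

For $p\in[0,1]^d$, let $S$ contain each $j$ independently with probability $p_j$, and put
$$\omega_p(Z)=\mathbb E\dim(Z\cap V_S).$$
For $\epsilon>0$, we call $Z$ *$\epsilon$-pinned* if there is a $p$ such that, for all subspaces $Y$,
$$\omega_p(Z)-\omega_p(Y)\ge\epsilon(\dim Z-\dim Y)\quad\text{if }Y\subseteq Z,\tag{5}$$
$$\omega_p(Y)-\omega_p(Z)\le(1-\epsilon)(\dim Y-\dim Z)\quad\text{if }Y\supseteq Z.\tag{6}$$
These conditions say that $Z$ is robustly spanned by vectors supported in $S$, and $Z^\perp$ by vectors supported outside $S$. The span of the relations between parallel pairs is an example.

Let $\mathcal F(Z)$ be the space of bilinear forms on $Z\times Z^\perp$ that vanish on all pairs of vectors with disjoint supports. It contains the first-order motions of $Z$ that preserve all supports.

**Lemma 2 (Few degrees of freedom).** If $Z\subseteq\mathbb R^d$ is $\epsilon$-pinned, then $\dim\mathcal F(Z)\le4d/\epsilon^4$.

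*Proof:* See Appendix C. The first step is a variant of the rescaling arguments of Barthe [15] and Forster [16].

For fixed $\epsilon$, a pinned subspace thus has only $O(d)$ degrees of freedom, while $\Sigma$ has $d(d+1)/2$. Pinned subspaces cannot be well adapted to a generic covariance, even when they are chosen after it.

**Lemma 3 (Generic pairing).** If $\Sigma$ is generic and $Z,Z'$ are $\epsilon$-pinned, then
$$\operatorname{rank}\Sigma[Z,Z']\ge\min(\dim Z,\dim Z')-4\sqrt d/\epsilon^2 .$$

*Proof:* See Appendix D.

### B. Prices for Linear Dependence

From now on, $0<\epsilon<1/3$ and $\Lambda=\log(1/\epsilon)$. A *rank function* is a finite convex combination of functions $Z\mapsto\dim(MZ)$, where $M$ is a linear map on $\mathbb R^d$.

The next lemma attaches a price to each row. Sets of highly priced rows are certified by pinned subspaces, and a random set is nearly independent unless it uses many rows of maximal price.

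**Lemma 4 (Prices).** To every $p\in[0,1]^d$ and every rank function $r$ one can assign a vector $a=\pi(p,r)\in[0,\Lambda]^d$ with the following properties.

(i) The map $\pi$ is continuous, with the supremum norm on rank functions.

(ii) For each $s\in[0,\Lambda]\setminus\{a_1,\ldots,a_d\}$ there is an $\epsilon$-pinned subspace $Z_s$ with
$$\dim Z_s=\#\{j:a_j>s\},\qquad r(Z_s)\le\sum_{j:\,a_j>s}p_j .$$

(iii) Every subspace $K$ satisfies
$$\omega_p(K)\le r(K)+5\epsilon d+\sum_{j:\,a_j=\Lambda}p_j .$$

(iv) If $r=\dim$, then $a=0$.

*Proof:* See Appendix E. The nesting of maximizers used there is a standard argument for supermodular functions on lattices [17].

### C. Choosing the Cut

A row has a left price $x$ and a right price $y$. The function $g(x,y)$ below will account for its contribution to the entropy. The parameter $\nu$ is a multiplier for the constraint that at most $k$ rows are used.

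**Lemma 5 (Two-sided inequality).** For $\nu\in[0,\log2]$, let $L\in[0,\log\varphi]$ be the unique solution of
$$L+\nu=\log(1+e^{-L}).\tag{7}$$
For a measurable set $J\subseteq[0,\Lambda]$, define on $[0,\Lambda]^2$
$$g(x,y)=|[0,x]\cap J|+|[0,y]\setminus J|+\big(\log(e^{-x}+e^{-y})-\nu\big)_+,$$
where $|\cdot|$ is Lebesgue measure. Put $g^+=\min_{x\ge y}g$ and $g^-=\min_{x\le y}g$. Then $\max(g^+,g^-)\ge L$.

*Proof:* See Appendix F.

In Appendix G, a fixed-point argument selects the prices, the cut and $\nu$ together, so that every row contributes at least $L$. The resulting entropy is at least $dL+k\nu\ge\log B(d,k)$, up to a lower-order term. When $\nu=0$, equation (7) reads $e^L=1+e^{-L}$, whose solution is $e^L=\varphi$.

## VI. Numerical Examples

The values in this section are evaluations of (3), (4) and Theorem 3. They hold for every generic covariance, and no simulation is involved.

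**Table I.** Ranks for the product of all parameters ($d=k$).

| Order $k$ | 4 | 6 | 8 | 10 | 12 | 20 |
|---|---|---|---|---|---|---|
| Kronecker construction [1] | 16 | 64 | 256 | 1024 | 4096 | 1048576 |
| Symmetric root, lower bound (4) | 6 | 20 | 70 | 252 | 924 | 184756 |
| Cholesky, exact rank (3) | 4 | 11 | 26 | 64 | 163 | 6476 |

The ring oscillator in [1] has $d=57$ and needs moments up to order four. At these sizes and with a generic covariance, Theorem 3 shows that every shared factor leaves some fourth-order moment with rank 16. Factoring the relevant $4\times4$ covariance separately for each square-free moment reduces its rank to 4.

Theorem 2 is an asymptotic statement. Its correction factor makes it uninformative at the sizes in Table I, and we do not claim that the last row is optimal over all factors at those sizes.

## VII. Conclusion

This paper has determined how far the tensor-train ranks in [1] can be reduced for exact representations of square-free moments with a generic covariance. Adapting the factor to one moment lowers the base of the exponential from 2 to the golden ratio, and no real factor lowers it further. With a shared factor, Cholesky is optimal at every order up to a subexponential factor, and the original rank $2^k$ is exactly optimal for $d\ge4k$. It remains open whether the subexponential loss can be made polynomial. Approximate trains, tree-shaped tensor networks, and sharp rates for prescribed repeated indices are not covered by our results.

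## Appendix A: Proof of Lemma 1

Write $\eta=(x,y)$ according to the cut, and $(A\eta)_j=\ell_j(x)+\ell'_j(y)$. The rows of $A$ are independent. Hence there is a point $(x^0,y^0)$ at which $(A\eta+\mu)_j$ equals $0$ for $j\in I$ and $1$ for $j\in T\setminus I$.

Let $c\in\mathbb R^I$. For each split $S$, choose $x_S$ as a linear function of $(c_j)_{j\in S}$ and $y_S$ as a linear function of $(c_j)_{j\in I\setminus S}$, so that
$$\ell_j(x_S)=c_j\quad(j\in S),\qquad \ell'_j(y_S)=-c_j\quad(j\in I\setminus S).$$
This is possible by the definition of a split. Consider the matrix
$$M_{S,S'}=f_T(x^0+x_S,\,y^0+y_{S'}),$$
indexed by splits. If some $j$ lies in $S\setminus S'$, then the $j$th factor of this entry is $c_j-c_j=0$. Thus $M$ is triangular when the splits are ordered by size.

Each factor of a diagonal entry is an affine function of $c$ that is not identically zero. For $j\in I$ the coefficient of $c_j$ is $\pm1$, and for $j\in T\setminus I$ the constant term is $1$. Choosing $c$ outside finitely many hyperplanes makes $M$ invertible. Therefore $\operatorname{rk}_i(f_T)\ge\operatorname{rank}M=N_i(I)$. ∎

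## Appendix B: Proof of Theorem 1

Let $f$ be a product of affine functions, of which at most $m$ involve variables to the right of cut $i$. We claim that
$$\operatorname{rk}_i(f)\le\sum_{j=0}^i\binom mj.\tag{8}$$
We may assume that there are exactly $m$ such functions, and we may discard the others. Write them as $\ell_j(x)+\ell'_j(y)$, with the constants included in $\ell'_j$. After expansion, the rank is at most the dimension of the span of the products $\prod_{j\in S}\ell_j(x)$, $S\subseteq[m]$.

The claim is now clear if $i=0$ or $i\ge m$. Otherwise, the products with $|S|\le m-i$ are polynomials of degree at most $m-i$ in $i$ variables, so they span at most $\binom mi$ dimensions. There are $\sum_{j<i}\binom mj$ remaining products. This proves (8).

For the Cholesky factor, rows $1,\ldots,i$ vanish to the right of cut $i$. So (8) applies with $m=\min(k,d-i)$, which gives the first inequality in (3). For $1\le x\le\varphi$ we have $x\le1+1/x$, and hence
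$$\sum_{j=0}^i\binom mj\le x^i(1+1/x)^m\le x^{d-m}(1+1/x)^m\le x^{d-k}(1+1/x)^k .$$
This gives the second inequality.

Now let $\Sigma$ be generic. Take $T$ to be the last $k$ indices and $I=T\setminus[i]$, so that $|I|=m$. The set $I$ is right independent by triangularity. Also $\Sigma_{S,[i]}=A_{S,[i]}A_{[i],[i]}^T$, and $\Sigma$ has no vanishing minor, so every $S\subseteq I$ with $|S|\le i$ is left independent. Thus $N_i(I)=\sum_{j\le i}\binom mj$, and Lemma 1 gives equality. ∎

## Appendix C: Proof of Lemma 2

We may assume $0<\dim Z<d$. Let $S$ be the random set in (5) and (6), and put
$$P_S=Z\cap V_S,\qquad P'_S=Z^\perp\cap V_{[d]\setminus S}.$$

*Step 1: An inner product on $Z$.* We show that, for some inner product, the orthogonal projectors $\Pi_S$ onto $P_S$ satisfy
$$\mathbb E\Pi_S\succeq\tfrac\epsilon2I.\tag{9}$$
Identify $Z$ with $\mathbb R^n$, and let the columns of $M_S$ be a basis of $P_S$. On symmetric matrices $H\succeq I$, consider
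$$\Phi(H)=\mathbb E\log\det(M_S^THM_S)-\tfrac\epsilon2\log\det H,$$
where an empty determinant equals one. Write $H=O\operatorname{diag}(\sigma)O^T$ with $O$ orthogonal and $\sigma_1\ge\cdots\ge\sigma_n\ge1$. The Cauchy–Binet formula gives
$$\det(M_S^THM_S)=\sum_{|Q|=\dim P_S}\det\big((O^TM_S)_Q\big)^2\prod_{l\in Q}\sigma_l ,\tag{10}$$
where the subscript $Q$ selects rows.

Fix an orthogonal matrix $O_0$. Let $Q_S$ be the row basis of $O_0^TM_S$ chosen greedily from the top. If $Y_m\subseteq Z$ is the orthogonal complement of the first $m$ columns of $O_0$, then
$$|Q_S\cap[m]|=\dim P_S-\dim(Y_m\cap V_S).$$
By (5), the expectation of this number is at least $\epsilon m$. Summation by parts yields
$$\mathbb E\sum_{l\in Q_S}\log\sigma_l\ge\epsilon\log\det H .$$
The finitely many minors in (10) with $Q=Q_S$ stay bounded away from zero for $O$ near $O_0$. Cover the orthogonal group by finitely many such neighborhoods. We obtain $\Phi(H)\ge\frac\epsilon2\log\det H-c$, with $c$ independent of $H$. Hence $\Phi$ attains its minimum at some $H\succeq I$.

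For $X\succeq0$ and $t\ge0$, the matrix $H+tH^{1/2}XH^{1/2}$ is feasible. Differentiating at $t=0$ gives
$$\operatorname{tr}\big((\mathbb E\Pi_S-\tfrac\epsilon2I)X\big)\ge0,$$
where $\Pi_S$ is the orthogonal projector onto $H^{1/2}P_S$. This is (9) for the inner product defined by $H$.

*Step 2: An inner product on $Z^\perp$.* For every subspace $Y\subseteq\mathbb R^d$,
$$\dim(Y^\perp\cap V_{[d]\setminus S})=d-\dim Y-|S|+\dim(Y\cap V_S).$$
Thus (6) is condition (5) for $Z^\perp$ and the random set $[d]\setminus S$. By Step 1, some inner product on $Z^\perp$ makes the projectors $\Pi'_S$ onto $P'_S$ satisfy $\mathbb E\Pi'_S\succeq\frac\epsilon2I$.

*Step 3: Decoupling.* Give $Z\otimes Z^\perp$ the product of these two inner products. Put $X_S=\Pi_S-\mathbb E\Pi_S$, $X'_S=\Pi'_S-\mathbb E\Pi'_S$, and
$$\Delta=\mathbb E[X_S\otimes X'_S]=\mathbb E[\Pi_S\otimes\Pi'_S]-\mathbb E\Pi_S\otimes\mathbb E\Pi'_S .$$
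With an independent copy $\tilde S$ of $S$,
$$\|\Delta\|_F^2=\mathbb E\big[\operatorname{tr}(X_SX_{\tilde S})\operatorname{tr}(X'_SX'_{\tilde S})\big].$$
Fix $\tilde S$. Adding one element to $S$ changes $\Pi_S$ by a projector of rank at most one, and $X_{\tilde S}$ has operator norm at most one. So $\operatorname{tr}(X_SX_{\tilde S})$ is a mean-zero function of $d$ independent bits, and each bit changes it by at most one. Such a function has variance at most $d/4$, by the Efron–Stein inequality [18, Corollary 3.2]. The same holds for the second trace. The Cauchy–Schwarz inequality gives $\|\Delta\|_F^2\le d/4$.

Identify $\mathcal F(Z)$ with a subspace of $Z\otimes Z^\perp$ through the inner product. Let $N$ be its dimension and $\Theta$ its orthogonal projector. Vectors in $P_S$ and $P'_S$ have disjoint supports, so $\Theta(\Pi_S\otimes\Pi'_S)=0$ for every $S$. Consequently,
$$\frac{\epsilon^2N}4\le\operatorname{tr}\big(\Theta(\mathbb E\Pi_S\otimes\mathbb E\Pi'_S)\big)=-\operatorname{tr}(\Theta\Delta)\le\frac{\sqrt{Nd}}2 .$$
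Hence $N\le4d/\epsilon^4$. ∎

## Appendix D: Proof of Lemma 3

Extend the entries $\Sigma_{jl}$, $j\le l$, to a transcendence basis of $\mathbb R$ over $\mathbb Q$. In characteristic zero, derivations extend to algebraic field extensions [19, Chapter VIII, §5]. The partial derivatives with respect to these entries therefore extend to derivations $\partial_{jl}:\mathbb R\to\mathbb R$. These are additive maps that satisfy the product rule.

For a real symmetric matrix $\Gamma$, put $\partial_\Gamma=\sum_{j\le l}\Gamma_{jl}\partial_{jl}$, acting entrywise on vectors and matrices. Then $\partial_\Gamma\Sigma=\Gamma$. On $Z\times Z^\perp$, define
$$\beta_\Gamma(z,y)=y^T\partial_\Gamma z .$$
This form is $\mathbb R$-bilinear, because $\partial_\Gamma(cz)=c\,\partial_\Gamma z+(\partial_\Gamma c)z$ and $y^Tz=0$. It belongs to $\mathcal F(Z)$, because a zero coordinate has zero derivative. It depends linearly on $\Gamma$, and it vanishes exactly when $\partial_\Gamma Z\subseteq Z$.

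The same holds for $Z'$. By Lemma 2, the symmetric matrices $\Gamma$ with $\partial_\Gamma Z\subseteq Z$ and $\partial_\Gamma Z'\subseteq Z'$ form a subspace $\mathcal E$ of codimension at most $8d/\epsilon^4$.

Let $n=\min(\dim Z,\dim Z')-\operatorname{rank}\Sigma[Z,Z']$. Choose $n$-dimensional subspaces $K\subseteq Z$ and $K'\subseteq Z'$ in the left and right kernels of $\Sigma[Z,Z']$. For $z\in K$, $z'\in K'$ and $\Gamma\in\mathcal E$,
$$0=\partial_\Gamma(z^T\Sigma z')=(\partial_\Gamma z)^T\Sigma z'+z^T\Gamma z'+z^T\Sigma\,\partial_\Gamma z'=z^T\Gamma z'.$$
Thus $\mathcal E$ is orthogonal to the symmetrization of $K\otimes K'$. The kernel of symmetrization on this space consists of skew-symmetric matrices with range in $K$, so its dimension is at most $n(n-1)/2$. The image has dimension at least $n^2/2$. Therefore $n^2/2\le8d/\epsilon^4$, that is, $n\le4\sqrt d/\epsilon^2$. ∎

## Appendix E: Proof of Lemma 4

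*Step 1: A chain of maximizers.* For $s\in[0,\Lambda]$, put
$$\kappa=1-3\epsilon,\qquad \lambda_s=\epsilon(1+s/\Lambda),\qquad G(Z)=\omega_{\kappa p}(Z)-\kappa r(Z).$$
For a fixed subspace $V$, the function $Z\mapsto\dim(Z\cap V)$ is supermodular. Since $\dim(MZ)=\dim Z-\dim(Z\cap\ker M)$, so is $G$:
$$G(Z+Y)+G(Z\cap Y)\ge G(Z)+G(Y).$$
The function $G$ takes finitely many values. Let $Z_s$ be a maximizer of $G(Z)-\lambda_s\dim Z$ that has the largest dimension.

Let $\tilde G$ and $\tilde Z_t$ be defined from another pair $(\tilde p,\tilde r)$, and let $\delta=\sup|G-\tilde G|$. We claim that
$$\lambda_s\ge\lambda_t+2\delta\quad\Longrightarrow\quad Z_s\subseteq\tilde Z_t .\tag{11}$$
Otherwise $n=\dim Z_s-\dim(Z_s\cap\tilde Z_t)\ge1$. Supermodularity and the optimality of $Z_s$ then give
$$\tilde G(Z_s+\tilde Z_t)-\tilde G(\tilde Z_t)\ge\tilde G(Z_s)-\tilde G(Z_s\cap\tilde Z_t)\ge\lambda_sn-2\delta\ge\lambda_tn .$$
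So $Z_s+\tilde Z_t$ is a maximizer of larger dimension than $\tilde Z_t$, a contradiction. Taking $\tilde G=G$ shows that $Z_s$ is unique and decreases with $s$.

Each $Z_s$ is $\epsilon$-pinned, with probabilities $\kappa p$. Indeed, $r$ is monotone and grows by at most one per added dimension. If $Y\subseteq Z_s$ has codimension $n$, optimality gives
$$\omega_{\kappa p}(Z_s)-\omega_{\kappa p}(Y)\ge\lambda_sn\ge\epsilon n.$$
If $Z_s\subseteq Y$ has codimension $n$, it gives
$$\omega_{\kappa p}(Y)-\omega_{\kappa p}(Z_s)\le(\lambda_s+\kappa)n\le(1-\epsilon)n.$$

*Step 2: The prices.* Let $\operatorname{piv}(Z)$ be the set of indices that occur as the last nonzero coordinate of a vector in $Z$. This set has $\dim Z$ elements and increases with $Z$. Since $\operatorname{piv}(Z\cap V_S)\subseteq\operatorname{piv}(Z)\cap S$,
$$\omega_{\kappa p}(Z)\le\kappa\sum_{j\in\operatorname{piv}(Z)}p_j .\tag{12}$$
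The set $\{s:j\in\operatorname{piv}(Z_s)\}$ is an initial interval of $[0,\Lambda]$, possibly empty. Define $a_j$ to be its length.

*Step 3: The four properties.* Coupling the random sets shows that
$$|\omega_p(Z)-\omega_{\tilde p}(Z)|\le\|p-\tilde p\|_1 .\tag{13}$$
So $G$ depends continuously on $(p,r)$ in the supremum norm. By (11) and symmetry, $|a_j-\tilde a_j|\le2\delta\Lambda/\epsilon$. This proves (i).

If $s\notin\{a_1,\ldots,a_d\}$, then $\operatorname{piv}(Z_s)=\{j:a_j>s\}$. Comparison with the zero subspace gives $G(Z_s)\ge0$. Together with (12), this proves (ii).

For any subspace $K$, the optimality of $Z_\Lambda$ and (12) give
$$G(K)-2\epsilon d\le G(Z_\Lambda)\le\sum_{j:\,a_j=\Lambda}p_j .$$
Also $\omega_p(K)\le\omega_{\kappa p}(K)+3\epsilon d$ by (13). This proves (iii).

If $r=\dim$, then $G\le0$ by (12). Hence $Z_s=0$ for all $s$, which proves (iv). ∎

## Appendix F: Proof of Lemma 5

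Suppose that $g(x,y)<L$ and $g(x',y')<L$, with $x\ge y$ and $x'\le y'$. The statement is unchanged if we exchange the two coordinates and replace $J$ by its complement. We may therefore assume $x\le y'$. Then
$$|[y,x]\setminus J|\le|[0,y']\setminus J|\le g(x',y')<L .$$
Put $w=|[y,x]\cap J|$, so that $x-y\le w+L$. The first two terms of $g(x,y)$ add up to $y+w$. Hence
$$g(x,y)\ge w+\log(1+e^{-(x-y)})-\nu\ge\log(e^w+e^{-L})-\nu\ge L,$$
where the last step uses $w\ge0$ and (7). This is a contradiction. ∎

## Appendix G: Proof of Theorem 2

If $2\le d\le30^6$, then $d^{1/6}\log\varphi\le4\log d$. Since $B(d,k)\le\varphi^d$, the claimed bound is at most one, and there is nothing to prove. Assume $d>30^6$ and put $\epsilon=d^{-1/6}<1/30$. Note that $\sqrt d/\epsilon^2=\epsilon d$.

Extend $u_i$ and $v_i$ to real cuts $\tau\in[0,D]$ by linear interpolation. The functions $u_\tau$ and $v_\tau$ are rank functions, and (1) remains true for them.

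*Step 1: A fixed point.* Consider the compact convex set of tuples
$$(a,b,\tau,\nu)\in[0,\Lambda]^d\times[0,\Lambda]^d\times[0,D]\times[0,\log2].$$
For each tuple, define
$$\zeta_j=e^{-a_j}+e^{-b_j},\qquad\gamma_j=(\log\zeta_j-\nu)_+,\qquad t_j=\min(1,\gamma_j/\epsilon),$$
$$p_j=t_je^{-a_j}/\zeta_j,\qquad q_j=t_je^{-b_j}/\zeta_j .$$
Then $p_j+q_j=t_j\le1$. Since $t_j>0$ implies $\zeta_j>1$, we also have
$$p_j\le e^{-a_j},\qquad q_j\le e^{-b_j}.\tag{14}$$

Let $n_a(s)=\#\{j:a_j>s\}$, define $n_b$ in the same way, and put
$$J=\{s\in[0,\Lambda]:n_a(s)\le n_b(s)\}.$$
Let $L$, $g$, $g^+$ and $g^-$ be as in Lemma 5 for this $J$ and $\nu$. Replacing $(a,b)$ by $(\tilde a,\tilde b)$ changes $J$ on a set of measure at most $\|a-\tilde a\|_1+\|b-\tilde b\|_1$. Hence $g^+$ and $g^-$ are continuous functions of the tuple.

Map the tuple to
$$\Big(\pi(p,u_\tau),\ \ \pi(q,v_\tau),\ \ \tau+g^--g^+,\ \ \nu+\sum_jt_j-k\Big),$$
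with the last two coordinates projected onto $[0,D]$ and $[0,\log2]$. This map is continuous by Lemma 4(i). By Brouwer's theorem it has a fixed point, which we use from now on.

*Step 2: Consequences of the fixed-point equations.* If $\sum_jt_j>k$, then $\nu=\log2$. This forces all $t_j=0$, which is impossible. If $\sum_jt_j<k$, then $\nu=0$. In all cases,
$$\sum_jt_j\le k,\qquad\nu\sum_jt_j=\nu k .\tag{15}$$
Next we show that
$$g(a_j,b_j)\ge L\quad\text{for every }j.\tag{16}$$
If $g^+=g^-$, this follows from Lemma 5. If $g^+>g^-$, then $\tau=0$, so $v_\tau=\dim$ and $b=0$ by Lemma 4(iv). Thus $a_j\ge b_j$ and $g(a_j,b_j)\ge g^+\ge L$. If $g^->g^+$, then $\tau=D$ and $a=0$, and the same argument applies with $g^-$.

*Step 3: Entropy.* Independently for each $j$, put $j$ into a set $S$ with probability $p_j$, into a set $S'$ with probability $q_j$, and into neither otherwise. Let $U=S\cup S'$. The conditional Shannon entropy is
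$$\mathsf H(S\mid U)=\sum_j\big(p_ja_j+q_jb_j+t_j\log\zeta_j\big).$$
We have $t_j\log\zeta_j=t_j(\gamma_j+\nu)\ge\gamma_j-\epsilon+\nu t_j$.

For all but finitely many $s$, Lemma 4(ii) provides pinned subspaces $Z_s$ and $Z'_s$ of dimensions $n_a(s)$ and $n_b(s)$. By (1) and Lemma 3,
$$\sum_{j:\,a_j>s}p_j+\sum_{j:\,b_j>s}q_j\ge u_\tau(Z_s)+v_\tau(Z'_s)\ge\min(n_a(s),n_b(s))-4\epsilon d .$$
Integrate over $s\in[0,\Lambda]$. By the choice of $J$,
$$\sum_j(p_ja_j+q_jb_j)\ge\sum_j\big(|[0,a_j]\cap J|+|[0,b_j]\setminus J|\big)-4\Lambda\epsilon d .$$
Combining these estimates with (15) and (16) gives
$$\mathsf H(S\mid U)\ge\sum_jg(a_j,b_j)+\nu k-(4\Lambda+1)\epsilon d\ge dL+\nu k-(4\Lambda+1)\epsilon d .$$
By (7), $dL+\nu k=(d-k)L+k\log(1+e^{-L})$. Taking $x=e^L$ in (2), we conclude that
$$\mathsf H(S\mid U)\ge\log B(d,k)-(4\Lambda+1)\epsilon d .\tag{17}$$

*Step 4: Removing dependent rows.* Choose an integer $0\le i<D$ with $i\le\tau\le i+1$. Let $K=\ker A_{\le i}^T$ and $K'=\ker A_{>i}^T$. Then $u_\tau(K)\le1\le\epsilon d$ and $v_\tau(K')=0$. Lemma 4(iii), inequality (14) and $e^{-\Lambda}=\epsilon$ give
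$$\omega_p(K)\le7\epsilon d,\qquad\omega_q(K')\le7\epsilon d .$$
Deleting $\dim(K\cap V_S)$ suitable elements makes $S$ left independent. Deleting $\dim(K'\cap V_{S'})$ suitable elements makes $S'$ right independent. Moreover, $|U|$ has mean at most $k$ by (15) and variance at most $d/4$, so $\mathbb E(|U|-k)_+\le\sqrt d/2\le\epsilon d$.

There is therefore a random set $W\subseteq U$ with $\mathbb E|W|\le15\epsilon d$ such that $|U\setminus W|\le k$ and $S\setminus W$ is a split of $U\setminus W$ at cut $i$. By Lemma 1, a set of at most $k$ elements has at most $R_k(A)$ splits. Writing $h$ for the binary entropy function, we obtain
$$\begin{aligned}\mathsf H(S\mid U)&\le\mathsf H(W)+\mathsf H(S\cap W\mid W)+\mathsf H(S\setminus W\mid U\setminus W)\\&\le d\,h(15\epsilon)+15\epsilon d\log2+\log R_k(A).\end{aligned}$$
The bound on $\mathsf H(W)$ uses subadditivity of entropy, concavity of $h$, and $15\epsilon\le1/2$.

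Since $h(x)\le x\log(e/x)$ and $\log(2e/15)<-1$, the first two terms sum to at most $15\epsilon d(\Lambda-1)$. Together with (17), this yields
$$\log R_k(A)\ge\log B(d,k)-19\Lambda\epsilon d .$$
Finally, $19\Lambda\epsilon d=\frac{19}6d^{5/6}\log d\le4d^{5/6}\log d$. ∎

## Appendix H: Proof of Theorem 3

We know that $R_k(A)\le2^k$. A set of size $k$ that is both left and right independent has $2^k$ splits. By Lemma 1, it suffices to find such a set at some cut. Suppose that none exists.

Let $i$ be the largest cut for which some $X\subseteq[d]$ satisfies $|X|\ge d/2$ and $u_i(V_X)\le k-1$, and fix such an $X$. Cut $0$ qualifies. Cut $D$ does not, because $u_D(V_X)=|X|\ge2k$. Hence $0\le i<D$.

At cut $i+1$, take an inclusion-maximal set $I$ that is both left and right independent. Then $|I|\le k-1$. Let $X'$ index the rows whose left parts are spanned by the left parts of the rows in $I$, and define $Y$ in the same way for the right parts. Maximality gives $X'\cup Y=[d]$. The choice of $i$ gives $|X'|<d/2$, so $|Y|\ge d/2$.

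Since $\Sigma$ has no vanishing minor, (1) implies
$$2k\le\operatorname{rank}\Sigma[V_X,V_Y]\le u_{i+1}(V_X)+v_{i+1}(V_Y)\le k+(k-1),$$
a contradiction. ∎

## Appendix I: Proof of Corollary 1

For (i), start from any square factor and list the $k$ rows that occur in the monomial, with repetitions. By Gram–Schmidt orthogonalization, we can multiply the factor on the right by an orthogonal matrix so that the $l$th listed row vanishes beyond column $l$. At a cut $i\le k$, at most $k-i$ of the affine functions involve variables to the right. By (8), the rank is at most
$$\sum_{j=0}^i\binom{k-i}j\le\varphi^i(1+1/\varphi)^{k-i}=\varphi^k .$$
At later cuts the rank is one.

For (ii), let $T$ be the support of $\alpha$. The rows of $A$ indexed by $T$ form a factor of the generic $k\times k$ covariance $\Sigma_{T,T}$. Apply Theorem 2 to this factor with $d=k$, and use $B(k,k)=\varphi^k$. ∎
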